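\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Log}{\mathcal{L}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\At}{\mathcal{P}}
\newcommand{\Ab}{\mathcal{I}}
\newcommand{\opI}{\mathbf{I}}
\newcommand{\opC}{\mathbf{C}}
\newcommand{\ab}{\mathit{ab}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\ME}{\mathsf{ME}^{\Ab}_{\Log}}
\newcommand{\SL}{\mathsf{S}_{\Log}}
\newcommand{\RL}{\mathsf{R}_{\Log}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vn}{\mathbf{n}}

\title{A Short Adequacy Proof for Sequent-Type Calculi\\
for Finite-Valued Minimal Entailment}
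\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several nonmonotonic paraconsistent logics draw their conclusions from those models of a theory which are as consistent as possible. Geibinger and Tompits gave a sequent-type calculus for entailment of this kind over an arbitrary finite-valued propositional logic. In this paper, we give a simpler proof that their calculus is sound, and that it is complete for finite sequents. Finiteness is tacit in the original theorem and cannot be dropped. The original argument relates the minimal models of the conclusion of the branching rule to those of each premiss, in both directions. Ours interprets only the end-sequent, so that neither the correctness nor the invertibility of that rule has to be shown. The result covers the calculi for the logics of Priest and of Arieli and Avron.
\end{abstract}

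\section{Introduction}

A paraconsistent logic tolerates contradictions at the price of some classical inferences, and it pays this price even when the premisses happen to be consistent. One remedy is to consider only the models in which the set of atoms having an abnormal truth value is minimal. The three-valued logic of Priest~\cite{priest} and two four-valued inference relations of Arieli and Avron~\cite{arieli} arise in this way.

Geibinger and Tompits~\cite{gt} axiomatised all these relations at once. For any finite-valued propositional logic $\Log$ and any set $\Ab$ of truth values to be minimised, they defined a calculus $\ME$ by adding three rules to a sequent calculus and a rejection calculus for $\Log$. The three rules are adapted from the calculus of Bonatti and Olivetti~\cite{bo} for circumscription. The main result of Geibinger and Tompits is that $\ME$ is sound and, for finite sequents, complete~\cite[Theorems~3.2 and~3.3]{gt}.

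Their proof evaluates every sequent of a derivation in its own minimal models. Most of the work is caused by the branching rule, which changes both the theory and the set of minimised atoms. For soundness, minimality is carried from the conclusion of this rule to each of its two premisses. For completeness, it is carried from each premiss back to the conclusion, which shows that the rule is invertible.

In this paper, we prove the same result without any of these four transfers. We keep the theory and the ordering of the end-sequent fixed, and treat the other sequents merely as records of which atoms have been declared abnormal or normal. This works because the rejection rule treats an atom declared normal exactly like an undecided one. Wherever the rule is used in a derivation, it therefore yields a model of the \emph{original} theory whose abnormal atoms form a proper subset of those declared abnormal. Soundness and completeness then take one short paragraph each.

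The tools we use are familiar. Following a countermodel along a branch, and reading a countermodel off a branch that cannot be closed, are the standard arguments for tableaux~\cite{smullyan}. Our criterion for minimality is a many-valued form of the groundedness test of Niemel\"a~\cite{niemela}, whose tableau calculus combines that test with a restricted cut rule; a special case also occurs in the induction base of Geibinger and Tompits. Bookkeeping by two sets of decided atoms appears in the proof-complexity analysis of circumscription by Beyersdorff and Chew~\cite{bc}. Our contribution is to use these tools to eliminate the semantic analysis of intermediate sequents from the adequacy proof for $\ME$. Other sequent systems are due to Olivetti~\cite{olivetti}, for classical minimal entailment, and to Golan~\cite{golan}, for Priest's logic. Their adequacy theorems concern different calculi and a single base logic each.

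The paper is structured as follows. Section~\ref{sec:prelim} fixes the notation and recalls the calculi for the base logic. Section~\ref{sec:general} contains the proof. Section~\ref{sec:concrete} deals with the three- and four-valued systems, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Finite-Valued Logics.}
We fix a logic $\Log$ with truth values $\Val=\{t_1,\dots,t_n\}$ and designated values $\Val^+\subset\Val$, including two values $\vt\in\Val^+$ and $\vf\notin\Val^+$. Formulas are built from a countably infinite set $\At$ of \emph{atoms} by connectives, each of which has a truth table over $\Val$. Connectives of arity $0$ are \emph{logical constants}. An \emph{interpretation} $I\colon\At\to\Val$ extends to all formulas through the truth tables. It is a \emph{model} of $\varphi$ if $I(\varphi)\in\Val^+$, and a model of a \emph{theory}, i.e., a set of formulas, if it is a model of each member. The set of atoms occurring in a theory $\Gamma$ is $\Var(\Gamma)$. In sequents, commas denote unions.

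\paragraph{Minimal Entailment.}
We also fix a set $\Ab\subseteq\Val$. For $W\subseteq\At$, the \emph{abnormal} atoms of $I$ in $W$ form the set
\[
\ab_W(I)=\{p\in W\mid I(p)\in\Ab\}.
\]
A model $I$ of $\Gamma$ is \emph{$W$-minimal} if no model $J$ of $\Gamma$ has $\ab_W(J)\subsetneq\ab_W(I)$. We write $\Gamma\models^{\Ab}_{\Log}\Delta$ if each $\At$-minimal model of $\Gamma$ is a model of some member of $\Delta$.

As in~\cite{gt}, the language contains unary connectives $\opI$ and $\opC$ with values in $\{\vt,\vf\}$, where $I(\opI\varphi)=\vt$ iff $I(\varphi)\in\Ab$, and $I(\opC\varphi)=\vt$ iff $I(\varphi)\notin\Ab$. They are applied to sets of atoms elementwise.

\paragraph{Sequents and Anti-Sequents.}
A \emph{sequent} $\Gamma_1\mid\dots\mid\Gamma_n$, in the sense of Rousseau~\cite{rousseau}, and an \emph{anti-sequent} $\Gamma_1\nmid\dots\nmid\Gamma_n$ are both $n$-tuples of finite theories. An interpretation $I$ \emph{refutes} such a tuple if $I(\varphi)\neq t_i$ for all $i$ and all $\varphi\in\Gamma_i$. The sequent $\Gamma\vdash\Delta$ and the anti-sequent $\Gamma\dashv\Delta$ have $\Gamma$ at the undesignated positions and $\Delta$ at the designated ones. Thus, $I$ refutes either of them iff $I$ is a model of $\Gamma$ and of no member of $\Delta$.

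The sequent calculus $\SL$ of Zach~\cite{zach} and the rejection calculus $\RL$ of Bogojeski and Tompits~\cite{bt} are read off the truth tables. For a compound formula $\varphi=\circ(\varphi_1,\dots,\varphi_k)$ and a position $i$, writing the condition $I(\varphi)\neq t_i$ in disjunctive normal form gives tuples $\mathfrak{D}_1,\dots,\mathfrak{D}_r$ of subsets of $\{\varphi_1,\dots,\varphi_k\}$ such that
\begin{equation}\label{eq:nf}
I(\varphi)\neq t_i\quad\text{iff}\quad I\text{ refutes some }\mathfrak{D}_j .
\end{equation}
A tuple $\mathfrak{S}$ with $\varphi$ added at position $i$ is inferred in $\SL$ from all the componentwise unions $\mathfrak{S}\cup\mathfrak{D}_j$, and in $\RL$ from any one of them. The two calculi need not use the same normal forms, and $\SL$ also allows weakening. The axioms of $\SL$ are the tuples having some formula at every position, or a logical constant at the position of its value. The axioms of $\RL$ are the tuples without compound formulas which have neither property.

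The following known fact about the monotonic logic $\Log$ is also assumed in~\cite{gt}. We recall its standard proof to keep the paper self-contained.

\begin{proposition}[\cite{zach,bt}]\label{prop:inner}
A sequent is provable in $\SL$ iff no interpretation refutes it. An anti-sequent is provable in $\RL$ iff some interpretation refutes it.
\end{proposition}

\begin{proof}
No axiom of $\SL$ can be refuted, and weakening preserves this property. An axiom of $\RL$ is refuted by giving each atom the value of a position from which it is absent. With~\eqref{eq:nf}, this gives both implications from left to right, as well as their converses for tuples without compound formulas. For other tuples, the converses follow from~\eqref{eq:nf} by induction on the total weight of all formula occurrences. Here, atoms and logical constants have weight $1$, and $\circ(\varphi_1,\dots,\varphi_k)$ has weight $1$ plus $n$ times the sum of the weights of its arguments. Replacing an occurrence of this formula by any $\mathfrak{D}_j$ then lowers the total weight.
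\end{proof}

\section{Adequacy of the Calculus for General Minimal Entailment}\label{sec:general}

We first recall the sequents and the rules of Geibinger and Tompits~\cite{gt}.

\begin{definition}
An \emph{ME-sequent} is an expression $\Sigma;\Gamma\Rightarrow\Delta;\Theta$ with theories $\Gamma,\Delta$ and sets $\Sigma,\Theta$ of atoms, which may overlap. It is \emph{finite} if all four sets are. A \emph{countermodel} of it is a $(\Sigma\cup\Theta)$-minimal model $I$ of $\Gamma$ such that $\Sigma\subseteq\ab_{\Sigma\cup\Theta}(I)$ and $I$ is a model of no member of $\Delta$. An ME-sequent is \emph{true} if it has no countermodel.
\end{definition}

\begin{definition}
The calculus $\ME$ consists of $\SL$, $\RL$, and the rules of Figure~\ref{fig:rules}.
\end{definition}

\begin{figure}[ht]
\hrule
\[
\frac{\Gamma,\opC\Theta\dashv\opI q}{q,\Sigma;\Gamma\Rightarrow\Delta;\Theta}\ (m_1)
\qquad\qquad
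\frac{\opI\Sigma,\Gamma\vdash\Delta}{\Sigma;\Gamma\Rightarrow\Delta;\Theta}\ (m_2)
\]
\[
\frac{q,\Sigma;\Gamma\Rightarrow\Delta;\Theta\qquad\quad\Sigma;\Gamma,\opC q\Rightarrow\Delta;\Theta}
{\Sigma;\Gamma\Rightarrow\Delta;\Theta,q}\ (m_3)
\]
\hrule
\caption{The rules for ME-sequents.}\label{fig:rules}
\end{figure}

We say that $(m_1)$ or $(m_2)$ \emph{closes} an ME-sequent if that sequent is the conclusion of an instance of the rule with a provable premiss.

Fix an ME-sequent $S=\Sigma;\Gamma\Rightarrow\Delta;\Theta$, put $W=\Sigma\cup\Theta$, and write $\ab$ for $\ab_W$. A \emph{stage} is a triple $[X,Y,Z]$ with $X\cup Y\cup Z=W$, and stands for the ME-sequent
\[
X;\ \Gamma,\opC Y\Rightarrow\Delta;\ Z .
\]
Informally, the atoms in $X$ have been declared abnormal, those in $Y$ have been declared normal, and those in $Z$ await a decision. Accordingly, $I$ \emph{fits} the stage if $X\subseteq\ab(I)\subseteq W\setminus Y$. The sequent $S$ is the stage $[\Sigma,\emptyset,\Theta]$, and the instances of $(m_3)$ whose conclusion is a stage read
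\[
\frac{[X\cup\{q\},\,Y,\,Z]\qquad[X,\,Y\cup\{q\},\,Z]}{[X,\,Y,\,Z\cup\{q\}]}.
\]
The other two rules translate as follows.

\begin{lemma}\label{lem:close}
Let $[X,Y,Z]$ be a stage.
\begin{enumerate}
\item[(i)] If $(m_1)$ closes it, then some model $J$ of $\Gamma$ has $\ab(J)\subsetneq X$.
\item[(ii)] If $(m_2)$ closes it, then each model of $\Gamma$ fitting it is a model of some member of $\Delta$.
\end{enumerate}
For finite $S$, the converse of (ii) holds, and so does the converse of (i) if $X\cap(Y\cup Z)=\emptyset$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:inner} to the premisses, all of which are finite if $S$ is. The possible premisses of $(m_1)$ are $\Gamma,\opC Y,\opC Z\dashv\opI q$ with $q\in X$. An interpretation $J$ refutes one of them iff it is a model of $\Gamma$ with $\ab(J)\subseteq W\setminus(Y\cup Z)$ and $X\not\subseteq\ab(J)$. Here, $W\setminus(Y\cup Z)\subseteq X$, with equality if $X\cap(Y\cup Z)=\emptyset$. The premiss of $(m_2)$ is $\opI X,\Gamma,\opC Y\vdash\Delta$, and the models of $\opI X\cup\opC Y$ are the interpretations fitting the stage.
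\end{proof}

We can now prove both halves of the adequacy result.

\begin{theorem}[Soundness]\label{thm:sound}
Every ME-sequent provable in $\ME$ is true.
\end{theorem}

\begin{proof}
Suppose that $S$ is provable and has a countermodel $I$. Then $I$ fits a provable stage, namely $[\Sigma,\emptyset,\Theta]$. Among all proofs of stages which $I$ fits, take a shortest one, say of $[X,Y,Z]$. Its last rule is not $(m_3)$, since $I$ would fit the left premiss if $q\in\ab(I)$, and the right one otherwise. Nor is it $(m_2)$, by Lemma~\ref{lem:close}(ii). So it is $(m_1)$, and Lemma~\ref{lem:close}(i) gives a model $J$ of $\Gamma$ with $\ab(J)\subsetneq X\subseteq\ab(I)$. This contradicts the minimality of $I$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Every true finite ME-sequent is provable in $\ME$.
\end{theorem}

\begin{proof}
Suppose that $S$ is finite and unprovable. Among the unprovable stages $[X,Y,Z]$ with $\Sigma\subseteq X$, take one with $|Z|$ least. Then $Z=\emptyset$, as otherwise $(m_3)$ would derive it from two provable stages. Since $(m_2)$ does not close the stage, the converse of Lemma~\ref{lem:close}(ii) gives a model $I$ of $\Gamma$ which fits it and is a model of no member of $\Delta$. As $X\cup Y=W$, fitting forces $\ab(I)=X$ and $X\cap Y=\emptyset$. Since $(m_1)$ does not close the stage either, the converse of Lemma~\ref{lem:close}(i) shows that no model $J$ of $\Gamma$ has $\ab(J)\subsetneq X=\ab(I)$. Hence, $I$ is a countermodel of $S$.
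\end{proof}

Finiteness is not mentioned in the statement of completeness in~\cite{gt}. It is used in the proof there, which is an induction on $|\Theta|$ and places $\Sigma$, $\Gamma$, and $\Delta$ in sequents of $\SL$. None of the four sets can be allowed to be infinite, as the next example shows.

\begin{example}
For an atom $p$, the ME-sequents
\[
\emptyset;\At\Rightarrow p;\emptyset,\qquad
\emptyset;p\Rightarrow\At;\emptyset,\qquad
\At;\opI p,\opC p\Rightarrow\emptyset;\emptyset
\]
are true. They are unprovable, because $(m_1)$ requires $\Sigma\neq\emptyset$ and a model of $\Gamma$, $(m_2)$ would require an infinite premiss, and $(m_3)$ requires $\Theta\neq\emptyset$. If $\emptyset\neq\Ab\neq\Val$, then $\emptyset;\emptyset\Rightarrow\opC p;\At$ is true as well. Following the left premisses of $(m_3)$ in a proof of it would lead to a sequent $X;\emptyset\Rightarrow\opC p;Z$, with $Z$ infinite, which is closed by $(m_1)$ or $(m_2)$. But $(m_1)$ would require an infinite premiss, and $\opI X\vdash\opC p$ is refuted by making all atoms abnormal.
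\end{example}

It remains to pass from ME-sequents to the relation $\models^{\Ab}_{\Log}$. The semantic step needed for this is stated without proof in~\cite[Theorem~3.1]{gt}.

\begin{theorem}\label{thm:entail}
For finite theories $\Gamma$ and $\Delta$, we have $\Gamma\models^{\Ab}_{\Log}\Delta$ iff $\emptyset;\Gamma\Rightarrow\Delta;\Var(\Gamma\cup\Delta)$ is provable in $\ME$.
\end{theorem}

\begin{proof}
Let $W=\Var(\Gamma\cup\Delta)$. By Theorems~\ref{thm:sound} and~\ref{thm:complete}, it suffices to show that the $W$-minimal and the $\At$-minimal models of $\Gamma$ have the same restrictions to $W$. If $\Ab=\Val$, every model is minimal in both senses. Otherwise, let $I^*$ agree with $I$ on $W$ and take a fixed value outside $\Ab$ elsewhere. If $I$ is a model of $\Gamma$, then so is $I^*$, and $\ab_\At(I^*)=\ab_W(I)\subseteq\ab_\At(I)$. Hence, $\ab_\At(J)\subsetneq\ab_\At(I^*)$ implies $\ab_W(J)\subsetneq\ab_W(I)$, so $I^*$ is $\At$-minimal whenever $I$ is $W$-minimal. Likewise, $\ab_W(J)\subsetneq\ab_W(I)$ implies $\ab_\At(J^*)\subsetneq\ab_\At(I)$, so each $\At$-minimal model is $W$-minimal.
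\end{proof}

\section{The Three- and Four-Valued Paraconsistent Calculi}\label{sec:concrete}

The concrete systems of Geibinger and Tompits~\cite[Section~4]{gt} are not literally instances of $\ME$. They have no rules for $\opI$ and $\opC$, and instead build the meaning of these connectives into $(m_1)$ and $(m_2)$. All these variants can be handled together.

Let $\langle\Gamma,\Delta,X,Y\rangle$ be the tuple whose component for the value $t$ consists of $\Gamma$ if $t\notin\Val^+$ and of $\Delta$ otherwise, together with $X$ if $t\notin\Ab$ and with $Y$ otherwise. It is refuted by the same interpretations as $\opI X,\Gamma,\opC Y\vdash\Delta$. The \emph{direct variant} of $\ME$ uses $\SL$ and $\RL$ for the language without $\opI$ and $\opC$, the rule $(m_3)$, and the rules
\[
\frac{\langle\Gamma,\emptyset,\emptyset,\Theta\cup\Pi\cup\{q\}\rangle}
{q,\Sigma;\Gamma,\opC\Pi\Rightarrow\Delta;\Theta}\ (m_1^*)
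\qquad\qquad
\frac{\langle\Gamma,\Delta,\Sigma,\Pi\rangle}
{\Sigma;\Gamma,\opC\Pi\Rightarrow\Delta;\Theta}\ (m_2^*).
\]
Here, $\Gamma$ and $\Delta$ are free of $\opI$ and $\opC$, and $\Pi$ is a set of atoms. The premiss of $(m_1^*)$ is an anti-sequent, and that of $(m_2^*)$ is a sequent.

\begin{theorem}\label{thm:direct}
For finite theories $\Gamma$ and $\Delta$ free of $\opI$ and $\opC$, we have $\Gamma\models^{\Ab}_{\Log}\Delta$ iff $\emptyset;\Gamma\Rightarrow\Delta;\Var(\Gamma\cup\Delta)$ is provable in the direct variant of $\ME$.
\end{theorem}

\begin{proof}
In either calculus, every ME-sequent in a proof of this sequent is a stage $[X,Y,Z]$, and at such a stage the starred rules have $\Pi=Y$. For $i=1,2$, corresponding premisses of $(m_i^*)$ and $(m_i)$ are refuted by the same interpretations. By Proposition~\ref{prop:inner}, the two rules therefore close the same stages. The claim now follows from Theorem~\ref{thm:entail}.
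\end{proof}

Let $\vb$ and $\vt$ be the designated values. For the three-valued logic $\mathbf{P}$ of~\cite{gt}, with positions $\vf,\vb,\vt$ and $\Ab=\{\vb\}$, the two premisses become
\[
\Gamma\nmid\Theta,\Pi,q\nmid\emptyset
\qquad\text{and}\qquad
\Sigma,\Gamma\mid\Delta,\Pi\mid\Delta,\Sigma .
\]
This gives the calculus $\mathsf{ME}_{\mathbf{P}}$, which includes Priest's logic as a fragment. For the four-valued logic $\mathbf{F}$, with positions $\vf,\vn,\vb,\vt$, the choice $\Ab=\{\vb\}$ yields
\[
\Gamma\nmid\Gamma\nmid\Theta,\Pi,q\nmid\emptyset
\qquad\text{and}\qquad
\Sigma,\Gamma\mid\Sigma,\Gamma\mid\Pi,\Delta\mid\Sigma,\Delta ,
\]
while $\Ab=\{\vb,\vn\}$ yields
\[
\Gamma\nmid\Gamma,\Theta,\Pi,q\nmid\Theta,\Pi,q\nmid\emptyset
\qquad\text{and}\qquad
\Sigma,\Gamma\mid\Pi,\Gamma\mid\Pi,\Delta\mid\Sigma,\Delta .
\]
These give the calculi $\mathsf{ME}^1_{\mathbf{F}}$ and $\mathsf{ME}^2_{\mathbf{F}}$ for the two relations of Arieli and Avron. Theorem~\ref{thm:direct} thus establishes the adequacy of all three systems for finite theories.

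\section{Conclusion}\label{sec:concl}

We gave a short proof that the calculus of Geibinger and Tompits is sound, and complete for finite sequents, for every finite-valued propositional logic and every set of minimised truth values. The branching rule enters the argument only as a case distinction on an atom. The definition of minimality is used once for soundness and once for completeness, in both cases for the theory of the end-sequent.

\end{document}
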